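# Simulation-Based Optimization of Markov Reward Processes with Heavy-Tailed Regeneration Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marbach and Tsitsiklis proved that two algorithms based on a single sample path drive the gradient of the average reward of a finite Markov reward process to zero. We extend their theorem to infinite state spaces and determine how much recurrence it requires. For the algorithm that updates at regeneration times, a bounded third moment of the cycle length suffices under the usual stepsize conditions, and no lower moment does. If the cycle length has tails $O(n^{-q})$, with $3/2<q<3$, convergence is guaranteed exactly when $\sum_m\gamma_m^{2q/3}<\infty$. For the on-line algorithm, if the tail bound is known only for fixed parameter values and $2<q\le4$, the exact condition for convergence on paths that keep regenerating is $\sum_k\gamma_k^{q/2}<\infty$.

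## 1 Introduction

A large Markov decision process is often optimized by choosing a parametrized family of policies and adjusting the parameter $\theta$ along a simulated gradient. Marbach and Tsitsiklis [MT01] gave two such algorithms for the average reward $\lambda(\theta)$. One updates $\theta$ at visits to a distinguished state, and the other at every transition. Both use a single time scale and no projections. Their main theorem states that $\lambda(\theta_m)$ converges and $\nabla\lambda(\theta_m)\to0$, with probability 1, if $\sum_m\gamma_m=\infty$ and $\sum_m\gamma_m^2<\infty$. Their state space is finite, their regeneration times have uniformly geometric tails, and they leave infinite state spaces as a question.

With infinitely many states, geometric tails are a real restriction. Consider a stable discrete-time single-server queue with i.i.d. arrivals, in which $\theta$ describes a non-idling scheduling rule. Whatever the rule, the busy period has only as many moments as the arriving work.

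The related literature falls into three groups.

(a) *Finite state spaces.* Tadić [Tad15] obtains convergence of the parameters for analytic objectives, on the event that the iterates are bounded. Lee, Ryu, and Aggarwal [LRA26] give single-trajectory sample bounds for tabular weakly communicating problems.

(b) *Infinite state spaces with geometric ergodicity.* Konda and Tsitsiklis [KT03] prove that $\liminf\|\nabla\lambda(\theta_k)\|=0$ for a two-time-scale actor-critic method under a geometric drift condition. Chen and Zhao [CZ23] obtain single-time-scale rates under uniform ergodicity. Comte et al. [CJSS23] prove local convergence under a local geometric drift condition.

(c) *Heavy tails.* Stochastic approximation with subgeometric Markov noise is treated in [AV14, DDA21], for iterates that are projected or restarted. Rhee and Glynn [RG23] study the differentiability of steady-state expectations without geometric ergodicity. The pairing of $s$th noise moments with the condition $\sum_m\gamma_m^s<\infty$ is familiar from strong laws; see [NNNM26] for stochastic approximation.

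To our knowledge, no earlier work identifies the recurrence needed by the algorithms of [MT01]. We obtain the following results, again with no projections and no boundedness assumption on the iterates.

1. The main theorem of [MT01] holds on countable state spaces if the cycle length has a bounded third moment. For tails $O(n^{-q})$ with $3/2<q<3$, it holds if $\sum_m\gamma_m^{2q/3}<\infty$.

2. The same is true of the on-line algorithm if the bound on the cycle length remains valid while $\theta$ moves. If a tail bound with $2<q\le4$ is known only for fixed $\theta$, the condition becomes $\sum_k\gamma_k^{q/2}<\infty$.

3. Both summability conditions are necessary. For each $q$ and each condition, one example causes failure with probability 1 for every admissible stepsize sequence that violates it.

4. In the finite case, the first algorithm does not need bounded likelihood ratios, and the second does not need the additional recurrence assumption imposed in [MT01].

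Section 2 describes the model. Sections 3 and 4 treat the two algorithms, Section 5 gives the examples, and Section 6 returns to finite state spaces. The longer proofs are in the appendices.

## 2 Markov Reward Processes with a Countable State Space

Let $\{i_k\}$ be a Markov chain on a countable set $S$, with transition probabilities $p_{ij}(\theta)$ and rewards $g_i(\theta)$, where $\theta\in\Re^K$. Fix a state $i^*$ and let $T=\min\{k>0\mid i_k=i^*\}$. The symbols $P_\theta$ and $E_\theta$ refer to the chain with $\theta$ held fixed, started at $i^*$ unless indicated otherwise. The letter $C$ denotes constants that may change from line to line.

**Assumption 1** *The functions $p_{ij}$ and $g_i$ are twice differentiable. There exist a constant $B$ and a finite, possibly empty, set $S_0\subset S$ such that, for all $i,j,\theta$,*

$$|g_i|+\|\nabla g_i\|+\|\nabla^2g_i\|\le B,\qquad \|\nabla p_{ij}\|\le Bp_{ij},\qquad \|\nabla^2p_{ij}\|\le B\big(p_{ij}+1_{\{j\in S_0\}}\big),$$

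*and $E_\theta[T\mid i_0=j]\le B$ for $j\in S_0$.*

**Assumption 2** *For some $q>1$ and some $B$, we have $P_\theta(T>n)\le Bn^{-q}$ for all $\theta$ and all $n\ge1$.*

The hypotheses of [MT01] imply Assumption 1 with $S_0=S$, and Assumption 2 for every $q$. Assumption 1 also covers a Markov decision process with bounded rewards and a softmax policy whose logits have uniformly bounded first and second derivatives. In that case, the action is included in the state and $S_0$ is empty.

By Gronwall's inequality,

$$p_{ij}(\theta')\le \exp(B\|\theta'-\theta\|)\,p_{ij}(\theta).\tag{1}$$

Let $L_{ij}=\nabla p_{ij}/p_{ij}$, with $L_{ij}=0$ where $p_{ij}=0$. Eq. (1) allows us to differentiate $\sum_jp_{ij}=1$ term by term. Hence

$$z_k=\sum_{l<k}L_{i_li_{l+1}}(\theta)$$

is a martingale with increments bounded by $B$.

We use two standard facts [HH80]. *Burkholder's inequality* states that a martingale $M$ starting at zero satisfies

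$$E\Big[\sup_k\|M_k\|^{2\rho}\Big]\le C_\rho\, E\Big[\Big(\sum_k\|M_{k+1}-M_k\|^2\Big)^\rho\Big],\qquad\rho\ge1.$$

The *conditional Borel–Cantelli lemma* states that if $X_m\ge0$ is $\mathcal F_{m+1}$-measurable, then $\sum_mX_m<\infty$ almost surely on the event $\sum_mE[X_m\mid\mathcal F_m]<\infty$. For indicator variables, the converse also holds.

### 2.1 The Gradient of the Average Reward

Let $\bar T(\theta)=E_\theta[T]$ and $f(\theta)=E_\theta[\sum_{k<T}g_{i_k}(\theta)]$. By the renewal reward theorem, the average reward is $\lambda=f/\bar T$. Both algorithms maintain a vector $r=(\theta,\tilde\lambda)$, in which $\tilde\lambda$ estimates $\lambda(\theta)$. For a fixed $\eta>0$, define

$$R(i,z,r)=\begin{bmatrix}\nabla g_i(\theta)+(g_i(\theta)-\tilde\lambda)z\\ \eta\,(g_i(\theta)-\tilde\lambda)\end{bmatrix},\qquad e(r)=\lambda(\theta)-\tilde\lambda,\qquad u(r)=\bar T(\theta)e(r).$$

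The identity below is a likelihood ratio formula of the kind found in [GL95] and [MT01]. We need it under polynomial tails.

**Proposition 1** *Let Assumptions 1 and 2 hold with $q>3/2$, and let $\nu\in(0,1]$ satisfy $\nu<2q-3$. Then $\lambda$ and $\bar T$ are bounded, and have bounded gradients that are Hölder continuous of order $\nu$. Furthermore,*

$$h(r):=E_\theta\Big[\sum_{k<T}R(i_k,z_k,r)\Big]=\begin{bmatrix}\nabla_\theta u(r)\\ \eta\,u(r)\end{bmatrix}.\tag{2}$$

**Proof:** Let $\rho=(3+\nu)/2<q$ and $Y=\max\{T,\max_{k\le T}\|z_k\|^2\}$. Burkholder's inequality gives $E_\theta[Y^\rho]\le CE_\theta[T^\rho]\le C$.

Define $f_n$ like $f$, with $T\wedge n$ in place of $T$. Consider a path of $k$ transitions that avoids $i^*$ after time zero. Write its probability as $\pi=p_1\cdots p_k$, and let $L_l=\nabla p_l/p_l$. Then $\nabla\pi=\pi z_k$, and

$$\nabla^2\pi=\pi\Big(z_kz_k^\top-\sum_lL_lL_l^\top\Big)+\sum_l\nabla^2p_l\prod_{l'\ne l}p_{l'}.$$

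The norm of this matrix is at most

$$\pi(\|z_k\|^2+Ck)+B\sum_l1_{\{i_l\in S_0\}}\prod_{l'\ne l}p_{l'}.$$

Splitting each path at its $l$th transition shows that the last term, summed over all paths and all $k$, is at most $B\bar T(\theta)\sum_{j\in S_0}E_\theta[T\mid i_0=j]\le C$. Eq. (1) supplies the local domination needed to differentiate the sums over paths. We obtain

$$\nabla f_n=E_\theta\Big[\sum_{k<T\wedge n}(\nabla g_{i_k}+g_{i_k}z_k)\Big],\qquad \|\nabla^2f_n\|\le CE_\theta[(Y\wedge n)Y]\le Cn^{2-\rho}.$$

Removing the truncation changes the first expression by at most $CE_\theta[Y^{3/2};Y>n]\le Cn^{3/2-\rho}$, uniformly in $\theta$. Thus $f$ is differentiable, and its gradient is the untruncated expression, which is bounded. If $0<\delta=\|\theta-\theta'\|\le1$, the choice $n=\lceil\delta^{-2}\rceil$ gives

$$\|\nabla f(\theta)-\nabla f(\theta')\|\le C(\delta n^{2-\rho}+n^{3/2-\rho})\le C\delta^\nu.$$

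Taking $g\equiv1$ gives the same properties for $\bar T$, with $\nabla\bar T=E_\theta[\sum_{k<T}z_k]$. They pass to $\lambda$ because $\bar T\ge1$. Eq. (2) follows from $u=f-\tilde\lambda\bar T$. □

## 3 The Algorithm that Updates at Regeneration Times

Given $r_m=(\theta_m,\tilde\lambda_m)$, the first algorithm of [MT01] simulates one cycle under $\theta_m$ and sets

$$r_{m+1}=r_m+\gamma_m\sum_{k<T}R(i_k,z_k,r_m).\tag{3}$$

Throughout the paper, $r_0$ is fixed, and the stepsizes are deterministic and nonnegative, with $\gamma_m\to0$ and $\sum_m\gamma_m=\infty$. We say that an algorithm *converges* on a sample path if $\lambda$ has a limit along its iterates and $\nabla\lambda$ tends to zero.

Our main result follows. Its proof is in Appendix A.

**Proposition 2** *Let Assumption 1 hold, together with one of the following conditions:*

*(i) Assumption 2 holds with $3/2<q<3$, and $\sum_m\gamma_m^{2q/3}<\infty$;*

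*(ii) $\sup_\theta E_\theta[T^3]<\infty$, and $\sum_m\gamma_m^2<\infty$.*

*Then, with probability 1, algorithm (3) converges, $\tilde\lambda_m-\lambda(\theta_m)\to0$, and $\sum_m\gamma_m\|\nabla\lambda(\theta_m)\|^2<\infty$.*

For example, in case (i), the stepsizes $\gamma_m=(m+1)^{-a}$ with $3/(2q)<a<1$ give $\min_{k\le m}\|\nabla\lambda(\theta_k)\|^2=O(m^{a-1})$ almost surely.

The exponent has a simple heuristic explanation. In a cycle of length $n$, the vector $z_k$ is of order $\sqrt n$, so the update is of order $\gamma n^{3/2}$. This is of order one when $n\approx\gamma^{-2/3}$, which happens with probability about $\gamma^{2q/3}$.

### 3.1 A Lyapunov Function

The proof in [MT01] combines Lyapunov functions that are valid for small $|e|$ with the observation that the mean dynamics preserve the inequality $e\ge0$. Its authors leave open whether a single Lyapunov function could be used. The form of Eq. (2) lets us merge their ideas into one function. Let

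$$Q(r)=\|\nabla\lambda(\theta)\|^2+e(r)^2.$$

**Lemma 1** *Suppose that $\lambda$ and $\bar T$ have the properties in Proposition 1. For every $c>0$, there exist $\epsilon>0$ and a bounded function $\phi$, with bounded $\nu$-Hölder gradient, such that whenever $|\tilde\lambda|\le c$,*

$$\nabla\phi\cdot h\ge\epsilon Q,\qquad\|\nabla\phi\|^2\le CQ,\qquad|\phi-\lambda|\le C|e|.$$

**Proof:** Let $b=\nabla\bar T/\bar T$, let $\beta$ be a bound on $\|b\|$, and let $\mu=(1+\beta^2)/(2\eta)$. Write $x^-=\max\{-x,0\}$, and define

$$\phi_0=\tilde\lambda+\frac{1-\exp(-\mu e)}{\mu},\qquad\phi_1=-(u^-)^2.$$

Since $h=\bar T\,(\nabla\lambda+be,\ \eta e)$, we have

$$\begin{aligned}\nabla\phi_0\cdot h&=\bar T\exp(-\mu e)\Big[\|\nabla\lambda\|^2+e\,b\cdot\nabla\lambda+\eta e\big(\exp(\mu e)-1\big)\Big]\\&\ge\bar T\exp(-\mu e)\Big[\tfrac12Q-\eta\mu(e^-)^2\Big].\end{aligned}$$

Here we used $|e\,b\cdot\nabla\lambda|\le(\|\nabla\lambda\|^2+\beta^2e^2)/2$ and $e(\exp(\mu e)-1)\ge\mu(e^2-(e^-)^2)$. Also,

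$$\nabla\phi_1\cdot h=2u^-\big(\|\nabla_\theta u\|^2-\eta\bar Tu\big)\ge2\eta(e^-)^2.$$

When $|\tilde\lambda|\le c$, the factor $\bar T\exp(-\mu e)$ lies between two positive constants. Thus $\phi_0+M\phi_1$ satisfies the first inequality for large $M$. The other two follow directly from its definition. To obtain $\phi$, multiply by a smooth, compactly supported function of $\tilde\lambda$ that equals one on $[-c-1,c+1]$. □

## 4 The Algorithm that Updates at Every Transition

The on-line algorithm starts with $i_0=i^*$ and $z_0=0$. At time $k$, it draws $i_{k+1}$ according to $p_{i_kj}(\theta_k)$ and sets

$$r_{k+1}=r_k+\gamma_kR(i_k,z_k,r_k),\qquad z_{k+1}=\begin{cases}0,&i_{k+1}=i^*,\\ z_k+L_{i_ki_{k+1}}(\theta_k),&\text{otherwise.}\end{cases}\tag{4}$$

Section 4 of [MT01] draws the transition with $\theta_{k+1}$, whereas the proof in its Appendix B uses $\theta_k$. We follow the latter, so that $L$ is evaluated at the parameter that generated the transition. The next condition is implied by Assumption 6 of [MT01].

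**Assumption 3** *For some $B$, we have $0\le\gamma_k-\gamma_{k+1}\le B\gamma_k^2$ for all $k$.*

The following result is proved in Appendix B.

**Proposition 3** *Let Assumptions 1 and 3 hold.*

*(a) Suppose that condition (i) or (ii) of Proposition 2 holds. Suppose also that the cycle lengths generated by algorithm (4), conditioned on the history at the start of each cycle, uniformly satisfy the same tail or moment bound. Then algorithm (4) converges with probability 1.*

*(b) Suppose only that Assumption 2 holds with $2<q\le4$, and that $\sum_k\gamma_k^{q/2}<\infty$. Then algorithm (4) converges on almost every sample path that visits $i^*$ infinitely often.*

The additional hypothesis in (a) plays the role of Assumption 5 of [MT01]. It is automatic in the scheduling example of the Introduction.

Heuristically, the smaller exponent in (b) arises because $n$ transitions can reveal a parameter change of size $n^{-1/2}$. The change $\gamma n^{3/2}$ made by the algorithm reaches that size when $n\approx\gamma^{-1/2}$. Beyond this time, the chain need not behave like any chain with a fixed parameter.

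## 5 Necessity of the Stepsize Conditions

We say that an algorithm *fails* on a sample path if $\lambda$ has no limit along its iterates and $\nabla\lambda$ does not tend to zero.

**Proposition 4** *For each $q\in(1,4]$, there are two Markov reward processes with $K=1$ and $\lambda(\theta)=\cos\theta$ that satisfy Assumptions 1 and 2 and have the following properties.*

*(a) In the first, the cycle lengths are i.i.d., with the same law however the parameter is varied. If $\sum_m\gamma_m^{2q/3}=\infty$, algorithm (3) fails with probability 1. Under Assumption 3, so does algorithm (4).*

*(b) In the second, every cycle ends, however the parameter is varied. If Assumption 3 holds and $\sum_k\gamma_k^{q/2}=\infty$, algorithm (4) fails with probability 1.*

Thus the summability conditions in Propositions 2(i) and 3(b) are exact for their classes of processes. The third moment in Proposition 2(ii) cannot be lowered, and for $q\le3/2$ no stepsize sequence guarantees convergence. The two algorithms can also behave differently on the same problem. On the second process, with $q=2$ and $\gamma_k=1/(k+1)$, algorithm (3) converges and algorithm (4) fails.

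It is known that adaptation can destroy the ergodic properties of a Markov chain; see, e.g., [RR07]. Part (b) identifies when the algorithm's own updates can do this kind of harm.

We describe the processes here and prove failure in Appendix C. Let $v(\theta)=(\cos\theta,\sin\theta)$. A *toss* produces a vector $U\in\{(\pm1,0),(0,\pm1)\}$ with probability $(2+U\cdot v(\theta))^2/18$. This vector and its likelihood ratio derivative $L$ satisfy

$$E[U]=\tfrac49v(\theta),\qquad|L|\le2,\qquad E[L]=0,\qquad E[L^2]=\tfrac49.\tag{5}$$

On leaving $i^*$, the chain selects an integer $n\ge1$ with probability proportional to $n^{-q-1}$, and an independent $\xi$ that is uniform on $\{-1,0,1\}$. It then makes one toss per transition. The state records $n$, $\xi$, and all tosses of the current cycle. When tossing stops, the next transition leads to $i^*$. The reward is $\cos\theta$ at $i^*$ and $\cos\theta+\xi$ elsewhere.

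*First process.* Tossing stops after $n$ tosses.

*Second process.* For $j=0,1,\ldots$, let $n_j=2^jn$. After $2n_j$ tosses, the chain computes

$$W_j=\sum_{k=1}^{n_j}(U_{k+n_j}-U_k).$$

Tossing stops if $\|W_j\|<2^j\sqrt{n_j}$ or $j=n$. In other words, the cycle continues only while there is evidence that $\theta$ is moving.

Both processes satisfy Assumption 1 with $S_0$ empty. For fixed $\theta$, the variable $\xi$ is independent of $T$, so $\lambda(\theta)=\cos\theta$. Assumption 2 is clear for the first process. For the second, Hoeffding's inequality bounds the probability of continuing after test $j$, given $n$, by $4\exp(-4^j/16)$. Therefore,

$$P_\theta(T-2>x)\le\sum_{j\ge0}4\exp(-4^j/64)\,P(2^{j+1}n>x)\le Cx^{-q}.$$

## 6 Finite State Spaces

We now return to the setting of Assumptions 1 and 2 of [MT01]. The set $S$ is finite, and $p_{ij}$ and $g_i$ are bounded, with bounded first and second derivatives. The state $i^*$ is reachable from every state, under every matrix in the closure of the family of transition matrices.

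By Lemmas 1 and 2(a) of [MT01], $\lambda$ and the stationary probabilities have bounded first and second derivatives, and $T$ has geometric tails, uniformly in $\theta$ and the initial state. The next result removes their Assumption 3 for the first algorithm and their Assumption 5 for the second.

**Proposition 5** *In this setting, suppose that $\sum_k\gamma_k^2<\infty$.*

*(a) Algorithm (3) converges with probability 1, even if the functions $L_{ij}$ are unbounded.*

*(b) If the functions $L_{ij}$ are bounded and the stepsizes satisfy our Assumption 3, algorithm (4) converges with probability 1.*

**Proof:** (a) A nonnegative function $p$ on $\Re^K$ with $\|\nabla^2p\|\le C$ satisfies Glaeser's inequality $\|\nabla p\|^2\le2Cp$, as is seen by expanding $p(\theta-\nabla p(\theta)/C)\ge0$. Hence $\nabla p_{ij}=p_{ij}L_{ij}$ everywhere, and $\sum_jp_{ij}\|L_{ij}\|^2\le C$.

It follows that $E_\theta[\|z_k\|;T>k]\le C\sqrt{kP_\theta(T>k)}$. The gradient series in the proof of Proposition 1 therefore converge uniformly, and Eq. (2) holds. Since $1/\bar T$ is the stationary probability of $i^*$, the other conclusions of that proposition hold with $\nu=1$. Next,

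$$\sum_{k<T}\|z_k\|\le\sum_{l\ge1}\|L_{i_{l-1}i_l}\|\max\{T-l,0\}.$$

By the Markov property, the $l$th term has second moment at most $CP_\theta(T\ge l)$. By Minkowski's inequality, the sum has a bounded second moment. Lemma 3 of Appendix A now applies with $s=2$, and $\tilde\lambda_m$ is bounded by the argument of Section A.3.

(b) By Proposition 3(b) with $q=4$, it suffices to show that $i^*$ is visited infinitely often. Let $M_k=\sum_{l<k}L_{i_li_{l+1}}(\theta_l)$. Martingale convergence and Kronecker's lemma give $\gamma_kM_k\to0$. If there is a last visit to $i^*$, then $z_k-M_k$ is eventually constant, so $\gamma_k\|z_k\|\le1$ for all large $k$.

Choose $n_0$ so that every fixed-parameter chain, from every state, visits $i^*$ within $n_0$ steps with probability at least $1/2$. Whenever $\gamma_k\|z_k\|\le1$, the parameter moves by at most a constant during the next $n_0$ steps. By Eq. (1), the conditional probability of a visit during those steps is then bounded away from zero. The conditional Borel–Cantelli lemma, applied along multiples of $n_0$, rules out a last visit. □

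## 7 Conclusions

The convergence theorem of [MT01] needs neither finiteness nor geometric ergodicity. Under polynomial tails, its validity is decided by the exponent $2q/3$, or by $q/2$ when on-line updates can affect recurrence. Our results for infinite state spaces retain bounded rewards, bounded likelihood ratio derivatives, and tail bounds that are uniform in $\theta$. It remains to determine how the exponents change with unbounded rewards, such as holding costs.

## A Proof of Proposition 2

Let $\kappa=q$ in case (i) and $\kappa=3$ in case (ii). In both cases, the stopping time $\tau=T$ satisfies

$$E[(\tau\wedge n)^3]\le Cn^{3-\kappa},\qquad n\ge1,\tag{6}$$

uniformly in $\theta$. Let $s=2\kappa/3\in(1,2]$, so that $\sum_m\gamma_m^s<\infty$. Let $\nu=1$ if $\kappa>2$, and $\nu=\kappa-3/2$ otherwise. Proposition 1 applies with this $\nu$, and the number $3(1+\nu)/2$ either equals 3 or exceeds $\kappa$. Finally, let $\psi(x)=\min\{x,x^{1+\nu}\}$.

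### A.1 Moment Bounds

**Lemma 2** *Let $\tau\ge1$ be a stopping time satisfying (6), and let $z_k$ be a martingale with $z_0=0$ and increments bounded by $B$. Let $Y=\max\{\tau,\max_{k\le\tau}\|z_k\|^2\}$. For $x\ge1$ and $0<\alpha\le1$, we have:*

*(a) $P(Y>x)\le Cx^{-\kappa}$ and $E[Y^{3/2};Y>x]\le Cx^{3/2-\kappa}$;*

*(b) $E[(Y\wedge x)^\rho]\le Cx^{\rho-\kappa}$, for any fixed $\rho>\kappa$ and for $\rho=3$;*

*(c) $E[\psi(\alpha Y^{3/2})]\le C\alpha^s$.*

**Proof:** Considering separately the cases $\tau\ge n$ and $\tau<n$, we see that

$$(Y\wedge n)^3\le(\tau\wedge n)^3+\max_{k\le\tau\wedge n}\|z_k\|^6.$$

Burkholder's inequality and Eq. (6), with $n=\lceil x\rceil$, give (b) for $\rho=3$. Markov's inequality gives the tail bound, and integrating it gives the rest of (a) and (b). With $x=\alpha^{-2/3}$,

$$E[\psi(\alpha Y^{3/2})]\le\alpha E[Y^{3/2};Y>x]+\alpha^{1+\nu}E[(Y\wedge x)^{3(1+\nu)/2}]\le Cx^{-\kappa}=C\alpha^s.\qquad\square$$

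### A.2 A Convergence Criterion

The next lemma serves for both algorithms. It uses the almost-supermartingale argument of [RS71].

**Lemma 3** *Suppose that the conclusions of Proposition 1 hold, that $1<s\le2$, and that $\sum_m\gamma_m^s<\infty$. Let $r_m$ and $\alpha_m\in[0,\gamma_m]$ be adapted to a filtration $\mathcal F_m$, and let $D_m$ be $\mathcal F_{m+1}$-measurable. Suppose that for every $c$ there is a constant $C$ such that, for all $m$ beyond a fixed index, the following hold on $\{|\tilde\lambda_m|\le c\}$:*

$$P(r_{m+1}\ne r_m+D_m\mid\mathcal F_m)\le C\alpha_m^s,\tag{7}$$

$$E[\psi(\|D_m\|)\mid\mathcal F_m]\le C\alpha_m^s,\tag{8}$$

$$\|E[D_m\mid\mathcal F_m]-\alpha_mh(r_m)\|\le C\alpha_m^{(1+s)/2}.\tag{9}$$

*Then, almost surely on the event that $\tilde\lambda_m$ is bounded and $\sum_m\alpha_m=\infty$, the sequence $\lambda(\theta_m)$ converges, $Q(r_m)\to0$, and $\sum_m\alpha_mQ(r_m)<\infty$.*

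**Proof:** It suffices to work on the event $\sup_m|\tilde\lambda_m|\le c$, for each integer $c$. Take $\phi$ from Lemma 1. Since its gradient is bounded and Hölder continuous,

$$|\phi(r+D)-\phi(r)-\nabla\phi(r)\cdot D|\le C\psi(\|D\|).$$

Using Eqs. (7)-(9) and the boundedness of $\phi$, we obtain, on $\{|\tilde\lambda_m|\le c\}$,

$$\begin{aligned}E[\phi(r_{m+1})\mid\mathcal F_m]-\phi(r_m)&\ge\epsilon\alpha_mQ(r_m)-C\sqrt{Q(r_m)}\,\alpha_m^{(1+s)/2}-C\alpha_m^s\\&\ge\tfrac\epsilon2\alpha_mQ(r_m)-C\gamma_m^s.\end{aligned}$$

The process $\phi(r_m)+C\sum_{k<m}\gamma_k^s$, stopped when $|\tilde\lambda_m|>c$, is therefore a bounded submartingale. It converges, and its compensator is finite. On our event, it follows that $\phi(r_m)$ converges and $\sum_m\alpha_mQ(r_m)<\infty$.

Split $D_m$ according to whether $\|D_m\|\le1$. By Eq. (8), the small parts have summable conditional second moments, and the large parts have summable conditional first moments. Hence $\sum_m(D_m-E[D_m\mid\mathcal F_m])$ converges. By Eq. (7), $r_{m+1}=r_m+D_m$ for all large $m$. Together with Eq. (9), this gives

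$$\|r_n-r_m\|\le C\sum_{k=m}^{n-1}\alpha_k+o(1)$$

as $m\to\infty$, uniformly in $n\ge m$.

Fix $a>0$. The function $Q$ is uniformly continuous on $\{|\tilde\lambda|\le c\}$. Thus there is some $\delta>0$ such that, for large $m$, the inequality $Q(r_m)\ge2a$ implies $Q(r_n)\ge a$ as long as $\sum_{k=m}^{n-1}\alpha_k\le\delta$. This would give $\sum_{n\ge m}\alpha_nQ(r_n)\ge a\delta$, which is false for large $m$. Hence $Q(r_m)\to0$. Since $|\phi-\lambda|\le C|e|$, the sequence $\lambda(\theta_m)$ converges. □

### A.3 Completion of the Proof

Let $\alpha_m=\gamma_m$, and let $D_m$ be the increment in Eq. (3). The left-hand sides of Eqs. (7) and (9) vanish. When $|\tilde\lambda_m|\le c$, we have $\|D_m\|\le C\gamma_mY^{3/2}$, so Lemma 2(c) gives Eq. (8).

Let $T_m$ be the length of the $m$th cycle. Since $\sum_mP(\eta\gamma_mT_m>1)\le C\sum_m\gamma_m^\kappa<\infty$, we eventually have $\eta\gamma_mT_m\le1$. From then on, $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and rewards. Thus $\tilde\lambda_m$ is bounded with probability 1, and Lemma 3 completes the proof. □

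## B Proof of Proposition 3

In algorithm (4), $\tilde\lambda_k$ is bounded by a deterministic constant, because its update is a convex combination once $\eta\gamma_k\le1$. Let $t_m$ be the time of the $m$th return to $i^*$, let $\mathcal F_m$ be the history up to that time, and let $\alpha_m=\gamma_{t_m}\le\gamma_m$.

We first study a single cycle. Write $\hat P$ and $\hat E$ for probability and expectation given $\mathcal F_m$. Let $\alpha=\alpha_m\le1$ and $r=(\theta,\tilde\lambda)=r_{t_m}$. Count time from the start of the cycle, and let $\gamma^{(k)}$ be the stepsize at time $k$. We ignore the reset at time $T$, so that $z_k$, stopped at $T$, is a $\hat P$-martingale. For $k\le T$,

$$\|r_k-r\|\le C\alpha\sum_{l<k}(1+\|z_l\|)\le C\alpha k^2,\qquad0\le\alpha-\gamma^{(k)}\le B\alpha^2k.\tag{10}$$

The variables $r_k$ and $z_k$ are functions of the path $i_0,\ldots,i_k$, so they are also defined under $P_\theta$. The probabilities of this path under $\hat P$ and $P_\theta$ have ratio

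$$\Lambda_k=\prod_{l<k}\frac{p_{i_li_{l+1}}(\theta_l)}{p_{i_li_{l+1}}(\theta)}.$$

### B.1 The Bias of One Cycle

**Lemma 4** *Let $3/2<\kappa\le3$, $s=2\kappa/3$, and $n=\lceil\alpha^{-1/3}\rceil$. Let $\tau$ be a stopping time with $T\wedge n\le\tau\le T$. Suppose that (6) holds for $T$ under $P_\theta$ and for $\tau$ under $\hat P$. Then $D=\sum_{k<\tau}\gamma^{(k)}R(i_k,z_k,r_k)$ satisfies*

$$\|\hat E[D]-\alpha h(r)\|\le C\alpha^{(1+s)/2}.$$

**Proof:** By Lemma 2(a), the terms with $k\ge n$ contribute at most $C\alpha n^{3/2-\kappa}$ to each of $\hat E[D]$ and $\alpha h(r)$. Let $z_k^0=\sum_{l<k}L_{i_li_{l+1}}(\theta)$. The remaining difference is

$$E_\theta\Big[\sum_{k<T\wedge n}\Big(\Lambda_k\gamma^{(k)}R(i_k,z_k,r_k)-\alpha R(i_k,z_k^0,r)\Big)\Big].$$

For these $k$ we have $\alpha k^3\le1$, so Eqs. (1) and (10) give $|\Lambda_k-1|\le C\alpha k^3$. The $k$th summand therefore has norm at most

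$$C\alpha\Big(\alpha k^3(1+\|z_k^0\|)+\|z_k-z_k^0\|\Big).\tag{11}$$

Define $Y$ from $T$ and $z^0$. By Lemma 2,

$$E_\theta\Big[\sum_{k<T\wedge n}k^3(1+\|z_k^0\|)\Big]\le2E_\theta[(Y\wedge n)^{9/2}]+2n^3E_\theta[Y^{3/2};Y>n]\le Cn^{9/2-\kappa}.$$

For the last term in (11), we use the identity

$$p_{ij}(\theta)\big(L_{ij}(\theta_l)-L_{ij}(\theta)\big)=\nabla p_{ij}(\theta_l)-\nabla p_{ij}(\theta)+\big(p_{ij}(\theta)-p_{ij}(\theta_l)\big)L_{ij}(\theta_l).$$

Together with Assumption 1 and Eqs. (1) and (10), it gives

$$\|L_{ij}(\theta_l)-L_{ij}(\theta)\|\le C\alpha l^2\Big(1+\frac{1_{\{j\in S_0\}}}{p_{ij}(\theta)}\Big).$$

The first term on the right contributes at most $C\alpha k^3$ to $\|z_k-z_k^0\|$, which is absorbed by the first term of (11). In the second, the denominator cancels the probability of the transition, and the expected remaining length of the cycle is at most $B$. Its contribution to $E_\theta[\sum_{k<T\wedge n}\|z_k-z_k^0\|]$ is thus at most

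$$C\alpha\sum_{l<n}l^2P_\theta(T>l)\le C\alpha n^{3-\kappa}.$$

The total error is at most $C\alpha(n^{3/2-\kappa}+\alpha n^{9/2-\kappa})\le C\alpha^{1/2+\kappa/3}$, as claimed. □

### B.2 Recurrence while the Parameter Moves

**Lemma 5** *Let Assumptions 1-3 hold with $1<q\le4$. There exist constants $c\in(0,1]$ and $C$ such that, with $N=\lfloor c\alpha^{-1/2}\rfloor$,*

$$\hat P(T>n)\le Cn^{-q},\qquad1\le n\le N.$$

**Proof:** We may assume that $N\ge1$. Let $A=1+\max_{n\le N}n^q\hat P(T>n)$, which is finite. We will bound $A$ in terms of itself, with constants that do not depend on $c$.

Fix $n\le N$ and let $\sigma=T\wedge n$. A change of measure gives

$$\hat P(T>n)\le3P_\theta(T>n)+\hat P(\log\Lambda_\sigma>1).\tag{12}$$

Let $\delta_l=\|\theta_l-\theta\|$ and $V=\sum_{l<\sigma}\delta_l^2$. By Eq. (10), $\delta_l\le C$ for $l<\sigma$. By Eq. (1), the corresponding increment of $\log\Lambda$ is bounded by $B\delta_l$. Its conditional mean under $\hat P$ is a relative entropy, and is at most

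$$\sum_j\frac{(p_{i_lj}(\theta_l)-p_{i_lj}(\theta))^2}{p_{i_lj}(\theta)}\le C\delta_l^2.$$

Thus $\log\Lambda_\sigma\le CV+M_\sigma$, where $M$ is a $\hat P$-martingale whose squared increments sum to at most $CV$. Markov's inequality, applied to $V^2$ and $M_\sigma^4$, and Burkholder's inequality give

$$\hat P(\log\Lambda_\sigma>1)\le C\hat E[V^2].$$

Let $Y=\max\{\sigma,\max_{k\le\sigma}\|z_k\|^2\}$. The first bound in Eq. (10) gives $\delta_l\le C\alpha Y^{3/2}$, so $V\le C\alpha^2Y^4$. Using Burkholder's inequality again, and then the definition of $A$,

$$\hat E[V^2]\le C\alpha^4\hat E[Y^8]\le C\alpha^4\hat E[\sigma^8]\le CA\alpha^4n^{8-q}\le Cc^8An^{-q}.$$

Eq. (12) now yields $A\le1+3B+Cc^8A$. Choosing $c$ so that $Cc^8\le1/2$ gives $A\le2+6B$. □

### B.3 Completion of the Proof

We apply Lemma 3 to the sequence $r_{t_m}$, with $D_m$ as in Lemma 4. If some cycle never ends, we keep this sequence constant from then on, and set all later $\alpha_m$ and $D_m$ to zero.

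In part (a), take $\kappa$ as in Appendix A, and $\tau=T$. Then Eq. (7) is trivial.

In part (b), take $\kappa=3q/4$, so that $s=q/2$, choose $\nu$ from $\kappa$ as in Appendix A, and take $\tau=T\wedge N$. For large $m$, we have $N\ge\lceil\alpha^{-1/3}\rceil$. Since $\kappa<q$, Assumption 2 and Lemma 5 bound $E_\theta[T^\kappa]$ and $\hat E[\tau^\kappa]$, which gives Eq. (6) for both laws. Lemma 5 also gives $\hat P(T>N)\le C\alpha^{q/2}$, which is Eq. (7).

In both parts, Eq. (8) follows from Lemma 2(c), and Eq. (9) from Lemma 4.

Consider now the event that all cycles end, and let a subscript $m$ denote quantities of the $m$th cycle. By the Borel–Cantelli lemma, $T_m=\tau_m$ for all large $m$. Since $E[\tau_m\mid\mathcal F_m]\le C$, finiteness of $\sum_m\alpha_m$ would almost surely imply

$$\sum_k\gamma_k\le\sum_m\alpha_mT_m<\infty.$$

Thus $\sum_m\alpha_m=\infty$, and Lemma 3 gives convergence along the times $t_m$.

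For large $m$, the parameter moves by at most $C\alpha_mY_m^{3/2}$ within the $m$th cycle. This tends to zero, because $\sum_m\psi(\alpha_mY_m^{3/2})<\infty$ by Lemma 2(c). The uniform continuity of $\lambda$ and $\nabla\lambda$ gives convergence of the full sequence. □

## C Proof of Proposition 4

Let $L_l$ be the likelihood ratio derivative of the $l$th toss of a cycle. In this appendix, $z_k=L_1+\cdots+L_k$.

We will need an anti-concentration bound. Let $G=\sum_lc_lL_l$ be a finite sum with deterministic weights, such that $\sum_lc_l^2$ lies between two positive constants and $\max_l|c_l|\le Ct^{-1/2}$. Then, even if the parameter is adapted between tosses,

$$P(|G|\le\epsilon)\le C(\epsilon+t^{-1/8}),\qquad\epsilon>0.\tag{13}$$

Indeed, by Eq. (5), the conditional means and variances of the $L_l$ are constant. Following Lindeberg, replace them one at a time, starting from the last, by independent normal variables with the same mean and variance. For a smooth function $F$, this changes $E[F(G)]$ by at most $C\|F'''\|_\infty t^{-1/2}$. Choose $F$ between the indicators of $[-\epsilon,\epsilon]$ and $[-2\epsilon,2\epsilon]$, with $\|F'''\|_\infty\le C\epsilon^{-3}$. This proves Eq. (13) for $\epsilon\ge t^{-1/8}$, and smaller $\epsilon$ follow by monotonicity.

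### C.1 Updates at Regeneration Times

For the first process, Eq. (3) has the form

$$\theta_{m+1}=x+\xi\Delta,\qquad\Delta=\gamma_m\sum_{k=1}^nz_k,$$

where, given the past, $\xi$ is independent of $(x,\Delta)$. Given $n$, the variance of $\Delta$ is of order $\gamma_m^2n^3$. By Chebyshev's inequality and Eq. (13), there are constants $a,\delta>0$ such that, for all small $\gamma_m>0$,

$$P(\delta\le|\Delta|\le1\mid\mathcal F_m,n)\ge\tfrac12\qquad\text{whenever }a\gamma_m^{-2/3}\le n\le2a\gamma_m^{-2/3}.$$

This range of $n$ has probability at least $c\gamma_m^{2q/3}$.

If $\delta\le|\Delta|\le1$, the three points $x-\Delta$, $x$, $x+\Delta$ cannot all have the same cosine, and cannot all have zero sine. By periodicity and compactness, this holds with a uniform margin. Hence, for some $c'>0$, each of the events

$$\{|\sin\theta_{m+1}|\ge c'\},\qquad\{|\cos\theta_{m+1}-\cos\theta_m|\ge c'\}$$

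has conditional probability at least $c\gamma_m^{2q/3}/6$. Both occur infinitely often with probability 1, so the algorithm fails.

### C.2 Updates at Every Transition

Consider a cycle that starts with stepsize $\alpha$, and let $\theta_k,\tilde\lambda_k$ be the values after $k$ tosses. The values $\theta_0,\tilde\lambda_0$ are determined by the past. Thus, with probability at least $1/3$, and independently of $n$, the number

$$A=\cos\theta_0+\xi-\tilde\lambda_0$$

satisfies $1\le|A|\le C$. We condition on the past and on such a value of $\xi$, and imagine that tossing continues forever.

**Lemma 6** *There exist $M\ge1$ and $\delta>0$ with the following property. For every sufficiently small $\alpha$ and every integer $n\in[M\alpha^{-1/2},2M\alpha^{-1/2}]$, there is an index $J\le n$, with $n_J\le\alpha^{-2/3}$, such that with probability at least $1/2$,*

$$\|W_j\|\ge2^j\sqrt{n_j}\quad\text{for all }j\le J,\qquad\max_{k,l\le2n_J}|\theta_k-\theta_l|\ge\delta.$$

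**Proof:** Constants denoted by $C$ do not depend on $M$. Let $d_j=\alpha n_j^{3/2}$, and let $J$ be the largest index with $d_J\le M^{-2}$. For small $\alpha$, this index exists and satisfies $J\le n$, $n_J\le\alpha^{-2/3}$, and $d_J\ge M^{-2}/3$.

Fix $j\le J$, and write $t=n_j$ and $d=d_j$. Let $\zeta=1+t^{-1/2}\max_{k\le2t}|z_k|$, so that $E[\zeta^2]\le C$. The update direction of $\theta_k$ is

$$-\sin\theta_k+(\cos\theta_k+\xi-\tilde\lambda_k)z_k.$$

For $k\le2t$, both $\theta_k-\theta_0$ and $\tilde\lambda_k-\tilde\lambda_0$ are $O(d\zeta)$, and the stepsize is $\alpha(1+O(d))$. Substituting these bounds into the update gives

$$\theta_k-\theta_0=\alpha A\sum_{l<k}z_l+O(dt^{-1/2}+d^2\zeta^2).$$

Consequently,

$$\sum_{k<t}(\theta_{k+t}-\theta_k)=td\Big(AG+O(t^{-1/2}+d\zeta^2)\Big),\qquad G=t^{-5/2}\sum_{k<t}\sum_{l=k}^{k+t-1}z_l.\tag{14}$$

The weight of $L_l$ in $G$ is at most $t^{-1/2}$, is at least $t^{-1/2}/2$ for $l\le t/2$, and vanishes for $l>2t$. Thus Eq. (13) applies to $G$.

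By Eq. (5),

$$W_j=\tfrac49\sum_{k<t}\big(v(\theta_{k+t})-v(\theta_k)\big)+Z,$$

where $Z$ is a sum of martingale differences with $E\|Z\|\le\sqrt{2t}$. Expanding $v$ around $\theta_0$, and using $\|v'\|=1$ and Eq. (14), we obtain

$$\|W_j\|\ge\tfrac49td\Big(|G|-C(t^{-1/2}+d\zeta^2)\Big)-\|Z\|.\tag{15}$$

Define

$$X=t^{-1/2}+d\zeta^2+\frac{2^j\sqrt t+\|Z\|}{td}.$$

By Eqs. (14) and (15), there is a constant $C_1$ such that the event $|G|\ge C_1X$ implies both $\|W_j\|\ge2^j\sqrt t$ and $\max_{k<t}|\theta_{k+t}-\theta_k|\ge d^2$.

Since $\sqrt t/(td)=1/(\alpha t^2)\le4^{-j}M^{-2}$, we have

$$E[X]\le C\epsilon_j,\qquad\epsilon_j=n_j^{-1/2}+d_j+2^{-j}M^{-2}.$$

Markov's inequality and Eq. (13) give

$$P(|G|<C_1X)\le P(X>\sqrt{\epsilon_j})+P(|G|\le C_1\sqrt{\epsilon_j})\le C\big(\sqrt{\epsilon_j}+n_j^{-1/8}\big).$$

Each term of $\epsilon_j$ is geometric in $j$, and $d_J\le M^{-2}$. The sum of these probabilities over $j\le J$ is therefore at most $C(M^{-1}+n^{-1/8})$. This is below $1/2$ if we first take $M$ large and then $\alpha$ small. The lemma follows with $\delta=M^{-4}/9$. □

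Call a cycle *disruptive* if the parameter ranges over an interval of length at least $\delta$ within its first $2\alpha^{-2/3}$ tosses. During those tosses, each parameter increment is $O(\alpha^{1/3})$. On every interval of length $\delta$, both the oscillation of the cosine and the maximum of $|\sin|$ are bounded below by a positive constant. Hence the algorithm fails if there are infinitely many disruptive cycles.

For the first process, a cycle has at least $2\alpha_m^{-2/3}$ tosses with conditional probability at least $c\alpha_m^{2q/3}$. The number of tosses is independent of $\xi$ and of the unending sequence of tosses. We may therefore apply Lemma 6, with the auxiliary value $n=\lceil M\alpha_m^{-1/2}\rceil$.

For the second process, the selected $n$ lies in the range of Lemma 6 with conditional probability at least $c\alpha_m^{q/2}$. On the event in that lemma, tossing continues for at least $2n_J$ tosses.

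In either case, for all large $m$,

$$P(\text{cycle }m\text{ is disruptive}\mid\mathcal F_m)\ge c'\alpha_m^\omega,$$

where $\omega=2q/3$ for the first process and $\omega=q/2$ for the second.

It remains to show that $\sum_m\alpha_m^\omega=\infty$ with probability 1. Consider the event that this sum is finite. For the first process, $E[T_m\mid\mathcal F_m]\le C$. For the second, Lemma 5 shows that $E[T_m\wedge N_m\mid\mathcal F_m]\le C$ and that, almost surely on this event, $T_m\le N_m$ for all large $m$. In both cases, the conditional Borel–Cantelli lemma gives

$$\sum_k\gamma_k^\omega\le\sum_m\alpha_m^\omega T_m<\infty$$

almost surely on the event. This contradicts the hypothesis on the stepsizes, so the event has probability zero. A final application of the same lemma shows that there are infinitely many disruptive cycles, with probability 1. □
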